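# Sharp Stopping Time Regret for Speculative Decoding, with and without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding can select its hyperparameters online by treating them as the arms of a bandit. For $K$ arms with stationary mean acceptance lengths, Hou et al. (2025) bound the stopping time regret by $O(\mathrm H L^2\log \mathbb E N)$. Here $L$ is the speculation length, $N$ is the output length and $\mathrm H$ is a hardness parameter. We strengthen this theorem in two ways. First, under the same assumptions, we replace $L^2$ by a variance term and attain their lower bound with its exact constant. Second, we remove the need for stationarity. A single algorithm, GuardSpec, has regret $O(\mathrm H L\mu^*\,\mathbb E\log(eN))$ when the means are stationary, where $\mu^*\le L+1$ is the best mean. It also has regret $O(\mathbb E[K^{1/3}N^{2/3}+\sqrt{KLN\log N}])$ for vanilla speculative decoding with arbitrary target and draft models. For $L\ge4$, we prove that the rate $K^{1/3}N^{2/3}$ is optimal up to one logarithm. Finally, we show that the exact stationary constant is incompatible with sublinear regret over the class of decoders that GuardSpec covers.

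## 1 Introduction

A Large Language Model (LLM) spends one forward pass on each token it generates. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a cheap model draft several tokens, which the LLM then checks together. The best draft model and draft length depend on the prompt.

Hou et al. (2025) learn this choice during decoding. They measure an algorithm by its *stopping time regret*, the expected number of extra rounds it uses relative to the best fixed configuration. Their main result (Theorem 4.3) bounds the regret of UCBSpec by $O(\mathrm HL^2\log\mathbb EN)$. Further related work is reviewed in Appendix A.

Two issues remain. The upper and lower bounds of Hou et al. differ by factors of $L$. Moreover, the upper bound needs each configuration to have the same mean acceptance length after every prefix. Their adversarial result (Theorem 5.3) assumes instead that acceptance lengths are fixed in advance for each *round number*. In an actual decoder, the length depends on the *position in the text*, and the position depends on all earlier choices. We therefore ask: what is the exact regret under stationarity, and what can be guaranteed when stationarity fails?

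Our contributions are as follows.

- **The exact constant.** Under the assumptions of Hou et al., the algorithm BetSpec has a variance-dependent regret bound and asymptotically meets their lower bound (Theorem 4.2, Proposition 4.3).
- **A guarantee without stationarity.** GuardSpec improves $L^2$ to $L\mu^*$ in the stationary case. It simultaneously has regret of order $K^{1/3}N^{2/3}$, plus a term of lower order in $N$, on every *monotone* decoder (Theorem 5.1). This class contains vanilla speculative decoding with any models, under greedy or sampling decoding.
- **Two impossibility results.** Greedy vanilla decoding can force regret $\Omega(K^{1/3}N^{2/3}/\log N)$ (Theorem 5.2). Sublinear regret on all monotone decoders costs a factor $\Omega(L)$ over the exact constant on some stationary instances (Proposition 5.3).

Both algorithms observe only the accepted length of the configuration they run. Neither knows $N$.

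## 2 Preliminaries

**Speculative Decoding.** Let $P$ be the target model. In a round of *vanilla* speculative decoding, an autoregressive draft model $Q$ proposes $\gamma\le L$ tokens. These are examined in order, and a token $x$ is accepted with probability $\min\{1,P(x)/Q(x)\}$, where both models are conditioned on the preceding text. The first rejected token is replaced by a sample proportional to $(P-Q)_+$, which ends the round. If none is rejected, a bonus token is drawn from $P$. Greedy decoding is the case where $P$ and $Q$ output point masses. The generated text has the same law as text sampled directly from $P$.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\Lambda=L+1$, where $L\ge1$. We write $\langle x\rangle$ for the least power of two that is at least $x$. Logarithms are natural. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3 Stopping Time Regret for Adaptive Speculative Decoding

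There are $K\ge2$ lossless decoding configurations, called arms. In round $t$, an algorithm $\mathtt{ALG}$ selects an arm $I_t$ using the history and its own random seed, and obtains $Y_t\in[\Lambda]$ tokens. The *position* after the round is $s_t=Y_1+\dots+Y_t$. Decoding stops after $\mathrm{ST}(\mathtt{ALG})$ rounds, at the position $N$ of the end-of-sequence token. The law of $N$ does not depend on the algorithm. As in Hou et al., we assume $\mathbb EN<\infty$ and study
$$\mathrm{Reg}(\mathtt{ALG})=\mathbb E\,\mathrm{ST}(\mathtt{ALG})-\min_{i\in[K]}\mathbb E\,\mathrm{ST}(\mathtt{ALG}_i),$$
where $\mathtt{ALG}_i$ always selects arm $i$.

Our results without stationarity rest on one structural property: a round that starts later does not end earlier.

**Definition 3.1 (Monotone Decoder).** A *table* consists of an integer $N$ and nondecreasing maps $\phi_i:\{0,\dots,N-1\}\to[N]$, $i\in[K]$, with $s<\phi_i(s)\le s+\Lambda$. A decoder is *monotone* if it can be simulated in law by drawing a table, independently of the algorithm's seed, and setting $s_t=\phi_{I_t}(s_{t-1})$.

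**Proposition 3.2.** *Vanilla speculative decoding is monotone for every target model $P$, every prompt, and all arms $(Q_i,\gamma_i)$ with $0\le\gamma_i\le L$.*

The proof is in Appendix B.1.

**Why is some structure needed?** Let $L\ge3$. Suppose one arm moves from position $0$ to $1$, and the other from $0$ to $2$. Afterwards both arms advance by $4$ from odd positions and by $2$ from even positions. If the arms are labelled at random, every algorithm uses $N/8-O(1)$ more rounds than the better arm in expectation. Thus monotonicity cannot simply be dropped.

## 4 Modeling Tokens with Stationary Means

**Assumption 4.1 (Stationary Means; Hou et al., 2025).** There are constants $\mu_1,\dots,\mu_K$ such that the conditional mean of $Y_t$, given the past and $I_t$, is $\mu_{I_t}$.

Let $i^*$ be the best arm, taken to be unique. Put
$$\mu^*=\mu_{i^*},\qquad \Delta_i=\mu^*-\mu_i,\qquad \mathrm H=\sum_{i\ne i^*}\frac1{\mu^*\Delta_i}.$$
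Let $T_i$ be the total number of pulls of arm $i$. Optional stopping gives $\mathbb EN=\sum_i\mu_i\mathbb ET_i$ for every algorithm. This yields the decomposition of Hou et al.,
$$\mathrm{Reg}(\mathtt{ALG})=\sum_{i\ne i^*}\frac{\Delta_i}{\mu^*}\,\mathbb ET_i. \tag{1}$$
In examples with deterministic $N$, Assumption 4.1 refers to lengths before the last round is cut at $N$. Then (1) holds up to an additive $L/\mu^*$.

### 4.1 Upper Bound for the Stationary Case

**Algorithm Design.** If arm $i$ has produced lengths $y_1,\dots,y_j$, define
$$E_i(x)=\int_0^1\prod_{r=1}^j\Big(1-b+b\,\frac{\Lambda-y_r}{\Lambda-x}\Big)\,db,\qquad x\in[1,\Lambda).$$
This is the wealth of Cover's (1991) universal portfolio when it bets that the mean is below $x$. Let $f(t)=t\log^2(et)$. In round $t$, **BetSpec** pulls an arm with the largest index
$$\sup\{x\in[1,\Lambda):E_i(x)\le f(t)\}.$$

**Theoretical Analysis.** Let $\mathcal Q_i$ be a set of laws on $[\Lambda]$, each with mean $\mu_i$, that contains every conditional law of arm $i$. Define
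$$\sigma_i^2=\sup_{Q\in\mathcal Q_i}\mathrm{Var}(Q),\qquad 
\kappa_i=\sup_{0\le b<1}\ \inf_{Q\in\mathcal Q_i}\mathbb E_{Y\sim Q}\log\Big(1+b\,\frac{\mu^*-Y}{\Lambda-\mu^*}\Big),$$
the latter when $\mu^*<\Lambda$. The algorithm uses none of these quantities.

**Theorem 4.2 (Upper Bound).** *Under Assumption 4.1, BetSpec satisfies*
$$\mathrm{Reg}\le 2+32\sum_{i\ne i^*}\frac{\sigma_i^2+L\Delta_i}{\mu^*\Delta_i}\;\mathbb E\log(eN).\tag{2}$$
*If $\mu^*<\Lambda$, then for every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, $L$ and the sets $\mathcal Q_i$, such that*
$$\mathrm{Reg}\le(1+\eta)\sum_{i\ne i^*}\frac{\Delta_i}{\mu^*\kappa_i}\;\mathbb E\log N+C_\eta.\tag{3}$$

Since $\sigma_i^2\le L\mu_i$, the numerator in (2) is at most $L\mu^*$. The bound therefore improves $\mathrm HL^2$ by a factor of order at least $L/\mu^*$, and by more when the variances and gaps are small. The proof is in Appendix B.2.

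### 4.2 Tightness for the Stationary Case

Suppose the lengths of arm $i$ are i.i.d. with law $\nu_i$, taken from a class $\mathcal C$ with finite pairwise KL divergences, and let $N\to\infty$ be deterministic. Theorem 4.4 of Hou et al. applies to any algorithm whose regret on $\mathcal C$ is $o(N^a)$ for every $a>0$. It gives
$$\liminf_{N\to\infty}\frac{\mathrm{Reg}}{\log N}\ge\sum_{i\ne i^*}\frac{\Delta_i}{\mu^*\,\mathrm{kl}_i},\qquad \mathrm{kl}_i=\inf\{\mathrm{KL}(\nu_i,\nu):\nu\in\mathcal C,\ \mathrm{mean}(\nu)>\mu^*\}.\tag{4}$$

**Proposition 4.3 (Tightness).**

*(a) If $\mathcal C$ consists of all laws with support $[\Lambda]$ and $\mathcal Q_i=\{\nu_i\}$, then $\mathrm{kl}_i\le\kappa_i$. Hence BetSpec attains (4) with equality.*

*(b) If $\mathcal C$ consists of all laws with support $\{1,\Lambda\}$ and $2\le\mu^*\le\Lambda/2$, then the lower bound in (4) is at least $\mathrm HL\mu^*/4$.*

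Thus $L\mu^*$ is the right order for a bound that depends only on $L$ and on means in this range. The proof is in Appendix B.3.

## 5 Modeling Tokens without Stationarity

### 5.1 Upper Bounds for Both Cases

**Algorithm Design.** A single pull can misrepresent an arm, because the round may start at a position that this arm would never visit on its own. This cost of switching is never observed separately. Monotonicity limits it to one round per uninterrupted run (Lemma C.2).

GuardSpec follows an optimistic index and tests arms with uninterrupted runs, called *probes*, at random positions. Each arm has a wealth that grows when its probes find it slow, and wealthy arms are probed rarely. If the evidence contradicts stationarity, GuardSpec passes control to the following fallback.

**BlockSpec.** For epochs $e=0,1,\dots$, cut the next $K8^e$ positions into $K4^e$ blocks of length $2^e$, and start a fresh copy of Tsallis-INF (Lemma C.4). It selects one arm per block, which is used in all rounds that start in the block. Its loss is the number of these rounds divided by $2^e$.

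**GuardSpec.** The algorithm runs in stages $k=0,1,\dots$, with budgets $M=K^{2^k}$. A stage discards earlier data and counts positions and rounds from zero. It ends when its position is at least $M$ or the text ends. Set
$$\ell=3\log M,\qquad\beta=\sqrt{\Lambda\ell},\qquad a_1=\lceil1024K\beta^2\rceil,$$
$$\varepsilon_j=\beta\sqrt{K/a_j},\qquad S_j=4\langle64\Lambda/\varepsilon_j\rangle,\qquad a_{j+1}=a_j+S_j.$$
The interval $[a_j,a_{j+1})$ is *slot* $j$. Initially $U_i=\infty$ and $W_i=1$ for every arm.

1. **Regular rounds.** Unless rule 2 or rule 4 dictates otherwise, pull an arm with the largest $U_i$. Let $n_i$ and $G_i$ count the regular rounds of arm $i$ and the tokens they produced. After each such round, set
$$U_i\leftarrow\min\{U_i,\ (\sqrt{G_i}+2\beta)/\sqrt{n_i}\}.$$

2. **Alarm.** On entering slot $j$, let $t_j$ be the number of rounds so far. Run BlockSpec for the rest of the stage if
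$$\min_iW_i<e^{-\ell}\qquad\text{or}\qquad t_j>\sum_{r<j}\frac{S_r}{m_r}+10^5\beta\sqrt{Ka_j}.$$

3. **Selecting a probe.** If there is no alarm, let $U=\max_iU_i$ and fix, for this slot,
$$m_j=\frac{U^2}{1-\varepsilon_j},\qquad g_i=\max\Big\{\varepsilon_j,\frac{\beta}{U\sqrt{n_i}}\Big\},\qquad D_i=\Big\langle\frac{64\Lambda}{g_i}\Big\rangle.$$
Select at most one arm, choosing arm $i$ with probability $p_i=\min\{1/K,\ S_j/(m_jW_i)\}$. If $i$ is selected, cut the slot into windows of length $D_i$ and choose one uniformly.

4. **Probing.** Use arm $i$ in the rounds that start in the chosen window, up to a cap of $\lceil2D_i/m_j\rceil+1$ rounds. If the probe takes $X$ rounds, set
$$R=\min\{2,\ m_j(X-1)/D_i\},\qquad W_i\leftarrow W_i\,(1+R)/2.$$

Here $m_j$ is an optimistic estimate of the best speed, in tokens per round. The quantity $g_i$ estimates the relative margin by which arm $i$ falls short of that speed.

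**Theoretical Analysis.**

**Theorem 5.1 (Upper Bounds).** *There is an absolute constant $C$ such that GuardSpec satisfies both of the following.*

*(a) Under Assumption 4.1, whether or not the decoder is monotone,*
$$\mathrm{Reg}\le C\,\mathrm HL\mu^*\,\mathbb E\log(eN).$$

*(b) On every monotone decoder, whether or not Assumption 4.1 holds,*
$$\mathrm{Reg}\le C\,\mathbb E\Big[K^{1/3}N^{2/3}+\sqrt{KLN\log N}\Big].$$

Part (a) improves the main theorem of Hou et al. under its own assumptions, and it is tight in the sense of Proposition 4.3(b). Part (b) is proved for each table separately, so the comparator may be the best arm for the realized table. BlockSpec alone has regret at most $32K^{1/3}\,\mathbb E[N^{2/3}]$ on monotone decoders, for every $L$ (Lemma C.3). The two parts are proved in Appendices B.4 and B.5.

### 5.2 Lower Bounds without Stationarity

**Theorem 5.2 (Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for $L\ge4$, $K\ge2$ and $N\ge\max\{K,6\}$. For every algorithm that selects arms using only the history, its seed and $(K,L,N)$, there is an instance of greedy vanilla speculative decoding with $N$ output tokens on which*
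$$\mathrm{Reg}\ge c\,\frac{K^{1/3}N^{2/3}}{\log N}-C.$$

The minimax stopping time regret of vanilla speculative decoding is therefore $\widetilde\Theta(K^{1/3}N^{2/3})$ for every $L\ge4$. In particular, the $\sqrt N$ rate of Hou et al. for lengths indexed by round number does not extend to greedy decoding in general. The proof is in Appendix B.6.

The next result explains why Theorems 4.2 and 5.1 use different algorithms.

**Proposition 5.3 (Price of Robustness).** *Let $K=2$. Consider the stationary instance with output length $N$ in which arm $2$ always yields $L$ tokens, and arm $1$ yields $L$ or $L+1$ tokens according to independent fair coins. Suppose an algorithm observes only lengths, is not told $N$, and has regret $o(N)$ uniformly over monotone decoders with output length $N$. Then on this instance*
$$\liminf_{N\to\infty}\frac{\mathrm{Reg}}{\log N}\ge0.21\,(L+1)\cdot\frac{\Delta_2}{\mu^*\kappa_2}.$$

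For $L\ge4$, no such algorithm can satisfy (3). The proof is in Appendix B.7.

## 6 Conclusions and Discussions

We determined the exact logarithmic stopping time regret under stationary means. Without stationarity, we determined the minimax regret of vanilla speculative decoding up to a logarithm. One algorithm achieves the latter rate together with an improved logarithmic bound. Several questions remain.

**Remaining gaps.** Theorem 5.2 does not cover $L\le3$. We also do not know whether the variance bound (2) is compatible with Theorem 5.1(b).

**Other drafters.** Methods whose drafts depend on where the round started, such as Medusa and EAGLE, need not be monotone. When they are not, only our stationary guarantees apply.

**Constants.** The constants of GuardSpec were chosen to simplify the proofs and are too large for practical use. We report no experiments.

## Appendix A: Related Works

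**Speculative Decoding.** The framework, identity (1) and lower bound (4) are taken from Hou et al. (2025), who also suggest that a KL-type index might close their gap. Kim et al. (2026) prove logarithmic stopping time regret under i.i.d. acceptance rates, using distances between the draft and target distributions as feedback. Huang et al. (2026) treat wall time under stationary means and a single-peak structure. Liu et al. (2026) evaluate every drafter along the generated text. Their guarantees need no stationarity, but they use full information and concern acceptance statistics averaged over positions, rather than the number of rounds. We know of no earlier stopping time guarantee under bandit feedback for arbitrary target and draft models.

**Multi-Armed Bandit.** For i.i.d. rewards and a fixed horizon, bounds of the form (2) are due to Audibert et al. (2009). Exact constants for bounded rewards were obtained by Honda and Takemura (2010); see also Cappé et al. (2013). The mixture martingale in BetSpec follows Agrawal et al. (2021), Orabona and Jun (2024), and Waudby-Smith and Ramdas (2024). Theorem 4.2 carries these known tools over to changing conditional laws and a stopping time that depends on the rewards.

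Testing for stationarity and then falling back is the design of Bubeck and Slivkins (2012) and Auer and Chiang (2016). Sampling an arm inversely to its accumulated disadvantage resembles log-barrier methods (Wei and Luo, 2018). BlockSpec uses the batching idea of Arora et al. (2012). Rouyer et al. (2021) and Amir et al. (2022) give simultaneous guarantees with known switching costs. In our problem the cost is hidden inside the observed lengths, which motivates the probes and underlies Proposition 5.3. Theorem 5.2 reduces from Dekel et al. (2014); the new ingredient is a construction of draft models that creates a switching cost.

## Appendix B: Proofs of Main Results

### B.1 Proof of Proposition 3.2

Generate the following variables in the order $u=1,2,\dots$, until the end-of-sequence token. Draw $x_u\sim P(\cdot\mid x_{<u})$. Then draw conditionally independent bits $B_{i,u}$ with
$$\mathbb P(B_{i,u}=1)=\min\{1,\ Q_i(x_u\mid x_{<u})/P(x_u\mid x_{<u})\}.$$
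Define
$$\phi_i(s)=\min\big\{N,\ s+\gamma_i+1,\ \inf\{u>s:B_{i,u}=0\}\big\}.$$
This is a minimum of nondecreasing functions of $s$, so it defines a table.

Given all earlier variables, $(x_u,B_{i,u})$ equals $(x,1)$ with probability $\min\{P(x),Q_i(x)\}$, and equals $(x,0)$ with probability $(P(x)-Q_i(x))_+$. This is the joint law of the output token and the acceptance indicator in one verification step. A bonus token has law $P$, as required. The arm in use at position $u$ is determined by earlier variables and the seed. Induction on $u$ shows that the simulation has the correct law. ∎

### B.2 Proof of Theorem 4.2

Suppose first that $\mu^*=\Lambda$. The best arm then always has index $\Lambda$. An arm that has produced a length below $\Lambda$ has a smaller index and is never pulled again. Each pull of $i\ne i^*$ produces such a length with conditional probability at least $\Delta_i/L$. Hence $\mathbb ET_i\le L/\Delta_i$, which gives (2).

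For $\mu^*<\Lambda$, the proof has three steps.

**Step 1: Underestimating the best arm.** Call round $t$ *bad* if $E_{i^*}(\mu^*)>f(t)$ at its start, and *good* otherwise. The process $E_{i^*}(\mu^*)$, frozen when decoding stops, is a nonnegative martingale with mean one. The expected number of bad rounds is therefore at most $\sum_t1/f(t)\le2$. These rounds contribute at most $2$ to (1).

**Step 2: Counting good pulls.** Fix $i\ne i^*$ and let $z_b(y)=1+b(\mu^*-y)/(\Lambda-\mu^*)$. Suppose that $b\in[0,1)$ and $\alpha,d>0$ satisfy
$$\mathbb E_Q\,z_b(Y)^{-\alpha}\le e^{-\alpha d}\qquad\text{for all }Q\in\mathcal Q_i.\tag{5}$$
Let $y_1,y_2,\dots$ be the lengths produced by arm $i$, and put
$$Z=\sup_{j\ge0}\Big(dj-\sum_{r\le j}\log z_b(y_r)\Big).$$
By (5) and Ville's inequality, $\mathbb P(Z>x)\le e^{-\alpha x}$. Hence $\mathbb EZ\le1/\alpha$.

Let $j$ be the number of pulls of arm $i$ before its last good pull, with $j=0$ if there is none. The arm has at most $j+1\le N$ good pulls. At a good pull its index is at least $\mu^*$. Since $E_i$ is continuous and nondecreasing, this implies $E_i(\mu^*)\le f(N)$.

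As a function of $b$, the product $\prod_{r\le j}z_b(y_r)$ is a nonnegative combination of the polynomials $\binom jk b^k(1-b)^{j-k}$. Each of these is at most $1$ and has integral $1/(j+1)$. So the product is at most $(j+1)E_i(\mu^*)$, and
$$dj\le\log f(N)+\log(j+1)+Z.\tag{6}$$
This inequality holds on every path, so no independence between $N$ and the lengths is needed.

**Step 3: Choosing the bet.** For (2), take $\alpha=1$ and
$$\lambda:=\frac b{\Lambda-\mu^*}=\frac{\Delta_i}{4(\sigma_i^2+L\Delta_i)}\le\frac1{4L}.$$
For $|x|\le1/4$ we have $1/(1+x)\le1-x+2x^2$. Together with $\Delta_i\le L$, this gives
$$\mathbb E_Qz_b(Y)^{-1}\le1-\lambda\Delta_i+2\lambda^2(\sigma_i^2+\Delta_i^2)\le1-\lambda\Delta_i/2.$$
Thus (5) holds with $d=\Delta_i^2/(8(\sigma_i^2+L\Delta_i))\le1$. Since $\log(Nf(N))\le4\log N$, inequality (6) gives $\mathbb E[j+1]\le4\,\mathbb E\log(eN)/d$. Substituting in (1) proves (2).

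For (3), the preceding choice and Jensen's inequality show that $\kappa_i>0$. Fix a small $\delta>0$ and choose $b<1$ with $\inf_Q\mathbb E_Q\log z_b\ge(1-\delta)\kappa_i$. The function $\log z_b$ is bounded on $[\Lambda]$. By Hoeffding's lemma, (5) holds with $d=(1-2\delta)\kappa_i$ for a small enough $\alpha$.

Up to additive constants depending only on $\delta$ and $\kappa_i$, we have $\log(j+1)\le\delta\kappa_ij$ and $\log f(N)\le(1+\delta)\log N$. So (6) bounds $\mathbb Ej$ by
$$\frac{1+\delta}{1-3\delta}\cdot\frac{\mathbb E\log N}{\kappa_i}$$
plus a constant. Taking $\delta$ small proves (3). ∎

### B.3 Proof of Proposition 4.3

**(a)** The concave function $b\mapsto\mathbb E_{\nu_i}\log z_b(Y)$ has positive derivative at $0$. It tends to $-\infty$ as $b\to1$, because $\nu_i(\Lambda)>0$. Its maximizer is therefore interior and satisfies $\mathbb E_{\nu_i}[(\mu^*-Y)/z_b(Y)]=0$. By the definition of $z_b$, this also gives $\mathbb E_{\nu_i}[1/z_b(Y)]=1$.

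Thus $\nu=\nu_i/z_b$ is a law with full support, mean $\mu^*$ and $\mathrm{KL}(\nu_i,\nu)=\kappa_i$. Mixing $\nu$ with a vanishing point mass at $\Lambda$ shows that $\mathrm{kl}_i\le\kappa_i$.

**(b)** The Bernoulli divergence satisfies $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. Hence
$$\mathrm{kl}_i\le\frac{\Delta_i^2}{(\mu^*-1)(\Lambda-\mu^*)}\le\frac{4\Delta_i^2}{L\mu^*}.$$
Substituting in (4) proves the claim. ∎

### B.4 Proof of Theorem 5.1(a)

We first record facts that hold on every decoder. If a slot is reached, then $M>1024$, so $\ell\ge16$. Every arm has been pulled by then, since $a_1>K\Lambda$. The definition of the index gives $U\ge\max\{1,2\beta/\sqrt{n_i}\}$. It follows that
$$\varepsilon_j\le\tfrac1{32},\qquad g_i\le\tfrac12,\qquad128\Lambda\le D_i\le\min\Big\{\frac{S_j}4,\frac{128\Lambda}{g_i}\Big\},\qquad KS_j\le\frac{512\beta\sqrt{Ka_j}}{\ell}\le a_j.\tag{7}$$
Moreover, $D_i$ divides $S_j$, the sequence $S_j$ is nondecreasing, and $m_j\ge1$ is nonincreasing.

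Now impose Assumption 4.1, fix a stage, and condition on the history at its start. Steps 1–3 concern the time up to the first alarm. Step 4 shows that with high probability there is no alarm.

**Step 1: Accuracy of the indices.** Consider, for each arm, the sequence of its regular pulls and the sequence of all its pulls. Let $\mathcal E_1$ be the event that every initial segment of each sequence, with $n$ pulls of arm $i$ and $G$ tokens, satisfies $|\sqrt G-\sqrt{n\mu_i}|\le\beta$. Lemma C.1 gives $\mathbb P(\mathcal E_1^c)\le4KMe^{-\ell}$. On $\mathcal E_1$,
$$\sqrt{\mu_i}+\frac\beta{\sqrt{n_i}}\le U_i\le\sqrt{\mu_i}+\frac{3\beta}{\sqrt{n_i}}.\tag{8}$$

Let $h_i=\sqrt{\mu^*}-\sqrt{\mu_i}$. If $n_i\ge2$, the latest regular pull of arm $i$ shows that $h_i\le3\beta/\sqrt{n_i-1}$. Hence $n_ih_i^2\le18\beta^2$, which is also true for $n_i\le1$. Since $\Delta_i\le2\sqrt{\mu^*}h_i$,
$$n_i\Delta_i^2\le72\beta^2\mu^*.\tag{9}$$

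A probe in slot $r$ yields at most $S_r/4+\Lambda\le S_r/2$ tokens. So on entry to slot $j$, the regular rounds have produced at least $a_j/2$ tokens. Some arm therefore had $G\ge a_j/(2K)-\Lambda\ge a_j/(4K)$ tokens just before its latest regular pull. Its index was maximal at that time, and indices never increase. On $\mathcal E_1$ this gives
$$U\le\sqrt{\mu^*}\,\frac{\sqrt G+2\beta}{\sqrt G-\beta}\le\sqrt{\mu^*}\,\frac{1+4\varepsilon_j}{1-2\varepsilon_j}\le\sqrt{\mu^*}(1+12\varepsilon_j).$$
Also, (8) gives $\mu_i/U^2\le1-\beta/(U\sqrt{n_i})$. Consequently, on $\mathcal E_1$,
$$\mu_i\le(1-g_i)m_j,\qquad m_j\le2\Lambda,\qquad\frac1{\mu^*}\le\frac1{m_j}+25\varepsilon_j.\tag{10}$$

**Step 2: Growth of the wealth.** Suppose (10) holds on entry to a slot. Condition on the selected arm $i$ and its window, and drop subscripts. Call the probe *complete* if it exhausts its window or reaches its cap. We claim that
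$$\mathbb E\Big[\frac{2}{1+R}\,\mathbf 1\{\text{complete}\}\Big]\le e^{-g/8}.\tag{11}$$

The probe has at most $2D/m+2\le3D/m$ rounds. Let $\xi$ be the sum of $Y_t-\mu$ over these rounds. Each conditional variance is at most $\Lambda\mu$, so optional stopping gives $\mathbb E\xi=0$ and $\mathbb E\xi^2\le3\Lambda D$. Define
$$z=(1+g)\Big(1-\frac{2\Lambda+\xi}{D}\Big)-1.$$

The first probe round starts fewer than $\Lambda$ positions into the window. If the window is exhausted, then $\mu X+\xi\ge D-\Lambda$. Since $m\ge(1+g)\mu$, this implies $m(X-1)/D\ge1+z$. If the cap is reached, then $R=2$. In both cases $R-1\ge\bar z$, where $\bar z$ is $z$ clipped to $[-1,1]$.

The positive function $q(x)=1-x/2+x^2/2$ dominates $2/(2+x)$ on $[-1,1]$ and satisfies $q(\bar z)\le q(z)$. So the left side of (11) is at most $\mathbb Eq(z)$. From $\Lambda/D\le g/64$ and $g\le1/2$, we obtain
$$\frac{61g}{64}\le\mathbb Ez\le\frac12,\qquad\mathrm{Var}\,z\le\frac{27g}{256}.$$
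Therefore $\mathbb Eq(z)\le1-\mathbb Ez/4+\mathrm{Var}(z)/2\le1-g/8$, which proves (11).

Let $A_i$ be the sum of $g_i$ over the completed probes of arm $i$. Observe $e^{A_i/8}/W_i$ at slot entries. Set this process to zero after a failure of (10), an alarm, or the end of the stage. By (11), it is a nonnegative supermartingale starting at $1$. Ville's inequality gives an event $\mathcal E_2$ with $\mathbb P(\mathcal E_2^c)\le Ke^{-\ell}$ such that, on $\mathcal E_1\cap\mathcal E_2$, at every slot entry,
$$W_i\ge e^{A_i/8-\ell}\qquad\text{for all }i.\tag{12}$$

**Step 3: Cost of the probes.** Let $\mathcal E_3$ be the event that no arm is selected for a probe while $W_i>e^\ell$. The slots entered have total length at most $2M$, and $p_i\le S_j/W_i$. Hence $\mathbb P(\mathcal E_3^c)\le2KMe^{-\ell}$.

Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. On $\mathcal E$, inequality (12) gives $A_i\le16\ell$ whenever arm $i$ is selected. So the values $g_i$ sum to at most $17\ell$ over all its probes, including an unfinished one. Since $g_i^2m_j\ge\beta^2/n_i$, the number of rounds in one probe is at most
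$$\frac{3D_i}{m_j}\le\frac{384\Lambda g_i}{g_i^2m_j}\le\frac{384\,g_in_i}{\ell}.$$
As $n_i$ never decreases, the total number $\tau_i$ of pulls of arm $i$ so far in the stage satisfies
$$\tau_i\le(1+384\cdot17)\,n_i\le7000\,n_i.\tag{13}$$

**Step 4: No alarm occurs on $\mathcal E$.** The wealth alarm is excluded by (12). For the other alarm, consider the entry to slot $j$ and put $B=\beta\sqrt{Ka_j}$. The position $s$ is at most $a_j+\Lambda$, and $t_j\le a_j$. By $\mathcal E_1$, (9), (13) and the Cauchy–Schwarz inequality,
$$\sum_i\tau_i\mu_i\le s+2\beta\sqrt{Ks}+K\beta^2\le a_j+4B,\qquad\sum_i\tau_i\Delta_i\le7000\sqrt{72\mu^*}\,B.$$
The two left sides add up to $\mu^*t_j$. Hence $t_j\le a_j/\mu^*+60000B$.

Next, $a_1\le33B$. Since $a_{r+1}\le2a_r$, we have $S_r/\sqrt{a_r}\le3(\sqrt{a_{r+1}}-\sqrt{a_r})$, and so $\sum_{r<j}S_r\varepsilon_r\le3B$. By (10),
$$\frac{a_j}{\mu^*}\le a_1+\sum_{r<j}\frac{S_r}{\mu^*}\le\sum_{r<j}\frac{S_r}{m_r}+108B.$$
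Thus $t_j$ is below the alarm threshold.

**Step 5: Summing over stages.** We have $\mathbb P(\mathcal E^c)\le7KMe^{-\ell}\le7/M$, and the stage has at most $M$ rounds. By (9) and (13), its conditional contribution to (1) is at most
$$7+7000\cdot72\,\beta^2\sum_{i\ne i^*}\frac1{\Delta_i}=O(\mathrm HL\mu^*\ell).$$
Here we used $\mathrm HL\mu^*=\sum_{i\ne i^*}L/\Delta_i\ge K-1$.

Stage $0$ contributes at most $K=O(\mathrm HL\mu^*)$. A later stage begins only if its budget satisfies $M\le N^2$. Since $\ell$ doubles between stages, its values over the later stages that begin sum to at most $12\log N$. Taking expectations completes the proof. ∎

### B.5 Proof of Theorem 5.1(b)

Condition on the table and fix a comparator arm $i$. Let $V(s)$ be the number of rounds arm $i$ needs to finish from position $s$, with $V(s)=0$ for $s\ge N$. By Lemma C.2, $V$ is nonincreasing.

Fix a stage, condition on the history at its start, and measure positions from that start. Let $n$ be the smaller of $M$ and the number of remaining tokens. We prove that
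$$\mathbb E[\text{rounds in the stage}]\le V(0)-V(n)+32K^{1/3}n^{2/3}+O(\beta\sqrt{Kn}).\tag{14}$$
If $n\le a_1$, this follows from $n\le\sqrt{a_1n}\le33\beta\sqrt{Kn}$. Assume that $n>a_1$.

**Step 1: Stopping the slots.** Let $J$ be the first $j$ such that $a_{j+1}\ge n$ or an alarm occurs on entry to slot $j$. Then $a_J<n$, and all slots before $J$ are completed. The event $\{j<J\}$ is determined before the probe of slot $j$ is selected.

Put $\bar F=512\beta\sqrt{Kn}/\ell$. As in (7), $KS_j\le\bar F\le n$ for all $j\le J$. If $J\ge2$, slot $J-1$ passed both alarm tests. That slot has at most $S_{J-1}$ rounds, and one update at most halves the wealth. If $J=1$, then $t_1\le a_1$. In either case, after the rounds that start before $a_J$,
$$t_J\le\sum_{j<J}\frac{S_j}{m_j}+O(\beta\sqrt{Kn}),\qquad W_i\ge\tfrac12e^{-\ell}.\tag{15}$$

**Step 2: A potential for the wealth.** For $x,F>0$, define
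$$\Psi_F(x)=\begin{cases}x,&x\ge F,\\F+F\log(x/F),&x<F.\end{cases}$$
This function is concave in $x$, nonincreasing in $F$, and at most $x$. It also satisfies $x\Psi_F'(x)=\max\{x,F\}$.

Let $w_j$ be the value of $W_i$ before slot $j$, and let $F_j=KS_j/m_j$. The sequence $F_j$ is nondecreasing and at most $\bar F$. The probing probability satisfies
$$p_i\max\{w_j,F_j\}=S_j/m_j.$$

Suppose that $j<J$ and arm $i$ is probed in the window $[b,b+D_i)$. Lemma C.2 gives $X-1\le V(b)-V(b+D_i)$. These bounds telescope when averaged over the windows, so
$$\mathbb E[R\mid\text{past},\ i\text{ is selected}]\le\frac{m_j}{S_j}\big(V(a_j)-V(a_{j+1})\big).$$
A probe changes the wealth by $w_j(R-1)/2$. By concavity, on $\{j<J\}$,
$$\mathbb E\big[\Psi_{F_j}(w_{j+1})-\Psi_{F_j}(w_j)\mid\text{past}\big]\le\frac12\Big(V(a_j)-V(a_{j+1})-\frac{S_j}{m_j}\Big).\tag{16}$$

On the other hand, monotonicity in $F$ and (15) give, on every path,
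$$\sum_{j<J}\big(\Psi_{F_j}(w_{j+1})-\Psi_{F_j}(w_j)\big)\ge\Psi_{\bar F}(w_J)-1\ge-2\ell\bar F-1.$$
The last inequality uses $\log(2\bar F)\le\ell$. Summing (16) and applying (15) yields
$$\mathbb Et_J\le V(0)-\mathbb EV(a_J)+O(\beta\sqrt{Kn}).\tag{17}$$

**Step 3: The rest of the stage.** If there is no alarm, at most $S_J\le\bar F$ rounds remain. If there is an alarm, BlockSpec starts at a position at least $a_J$. By Lemma C.3, it then uses at most $V(a_J)-V(n)+32K^{1/3}n^{2/3}$ rounds in conditional expectation. Adding these bounds to (17) proves (14).

**Step 4: Summing over stages.** Each stage ends at a local position of at least $n$. So the terms $V(0)-V(n)$ of all stages sum to at most $\mathrm{ST}(\mathtt{ALG}_i)$.

Stage $0$ has at most $\min\{K,N\}\le K^{1/3}N^{2/3}$ rounds. In later stages, $\beta^2\le6\Lambda\log N$. Every stage has $n\le N$, and all but the last have $n=M$, where $M$ at least doubles between stages. The error terms in (14) therefore sum to $O(K^{1/3}N^{2/3}+\sqrt{KLN\log N})$. Averaging over the table completes the proof. ∎

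### B.6 Proof of Theorem 5.2

We turn losses $c_u(i)\in[0,1]$, for $u\in[N]$ and $i\in[K]$, into a random decoding instance in which changing arms costs rounds on average. The proof has four steps.

**Step 1: Construction of the instance.** Consider the Markov chain on $\{0,\dots,4\}$ with the following moves:

- $0\to1$, $1\to2$ and $4\to0$ are deterministic.
- From $z\in\{2,3\}$, the chain moves to $0$ or to $z+1$ with equal probability.

Its return time to $0$ is $3$, $4$ or $5$ with probabilities $\frac12,\frac14,\frac14$, and has mean $\theta=15/4$. Give each arm an independent copy $(z_{i,u})_{u\ge0}$ with $z_{i,0}=0$. Draw independent marks $B_{i,u}\sim\mathrm{Bernoulli}(\rho\,c_u(i))$, where $\rho\in(0,1)$ is an absolute constant fixed below. Define
$$e_{i,u}=\mathbf 1\{z_{i,u}=0\}+\mathbf 1\{z_{i,u-1}=0\}B_{i,u}\in\{0,1\}.$$

The target deterministically outputs a fixed string of length $N$. Draft model $i$ predicts token $u$ wrongly exactly when $e_{i,u}=1$, and it drafts $L$ tokens per round. Its errors are at most $5\le L+1$ positions apart. So each round ends at the next error of the selected arm, or at $N$. The history reveals nothing about the instance beyond the lengths.

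Let $A_u$ be the arm used in the round that produces token $u$, and let $\mathrm{Sw}=\sum_{u<N}\mathbf 1\{A_{u+1}\ne A_u\}$. The stopping time differs from $\sum_ue_{A_u,u}$ by at most one.

**Step 2: Stopping time decomposition.** Let $(w(0),\dots,w(4))=(0,1,2,\frac94,\frac{11}4)$. Checking the five states gives
$$\mathbb E\big[\theta\,\mathbf 1\{z_u=0\}+w(z_u)\mid z_{u-1}\big]=1+w(z_{u-1}).$$
Define also
$$h_u(i,z)=\sum_{v=u}^{N-1}c_{v+1}(i)\Big(\mathbb P(z_v=0\mid z_u=z)-\frac1\theta\Big).$$
The chain is finite, irreducible and aperiodic, so these differences decay geometrically. Hence $|h_u|\le C_1$ for an absolute constant $C_1$.

Put $\Phi_u(i)=w(z_{i,u})/\theta+\rho\,h_u(i,z_{i,u})$. Given the seed and all variables up to time $u-1$, the conditional mean of $e_{i,u}+\Phi_u(i)-\Phi_{u-1}(i)$ is $(1+\rho c_u(i))/\theta$. The same variables determine $A_u$. Summing with $i=A_u$ gives
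$$\mathbb E\,\mathrm{ST}=\frac N\theta+\frac\rho\theta\,\mathbb E\sum_uc_u(A_u)+\mathbb E\sum_{u<N}\big(\Phi_u(A_{u+1})-\Phi_u(A_u)\big)+O(1).\tag{18}$$

**Step 3: The cost of a switch.** Let $\psi(d)=\mathbb E[w(z_d)\mid z_0=0]$. Direct calculation gives
$$\psi(1),\dots,\psi(6)=1,\ 2,\ \tfrac98,\ \tfrac{19}{16},\ \tfrac54,\ \tfrac{21}{16}.$$
For $d\ge7$, conditioning on the first return gives $\psi(d)=\frac12\psi(d-3)+\frac14\psi(d-4)+\frac14\psi(d-5)$. By induction, $\psi(d)\ge9/8$ for all $d\ge2$.

Let $\mathcal G_u$ reveal the seed and, for each $v\le u$, the mark $B_{A_v,v}$ and the path of chain $A_v$ up to time $v$. This information determines $A_{u+1}$. Given $\mathcal G_u$, each chain continues as a Markov chain from its last revealed state.

Consider a switch at position $u$. A round has just ended, so $z_{A_u,u}\in\{0,1\}$. The new arm was last revealed at an earlier position, also in state $0$ or $1$. Let $u-d$ be its last revealed visit to $0$, so that $d\ge1$. Since the move $0\to1$ is deterministic,
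$$\mathbb E\big[w(z_{A_{u+1},u})-w(z_{A_u,u})\mid\mathcal G_u\big]=\psi(d)-z_{A_u,u}.$$
This is at least $1/8$, unless $d=1$ and $z_{A_u,u}=1$. Call such a switch *exceptional*; its value is $0$.

If an exceptional switch occurs at $u>1$, the algorithm left the new arm at position $u-1$, in state $0$. That switch was not exceptional. Hence at least $(\mathrm{Sw}-1)/2$ switches are not exceptional. The last expectation in (18) is therefore at least
$$\frac{\mathbb E\,\mathrm{Sw}-1}{16\theta}-2\rho C_1\mathbb E\,\mathrm{Sw}=\frac\rho\theta\,\mathbb E\,\mathrm{Sw}-O(1),$$
where we choose $\rho=1/(16(1+2\theta C_1))$.

Subtracting (18) for $\mathtt{ALG}_i$, which never switches, we obtain for every $i$
$$\mathbb E[\mathrm{ST}(\mathtt{ALG})-\mathrm{ST}(\mathtt{ALG}_i)]\ge\frac\rho\theta\,\mathbb E\Big[\sum_uc_u(A_u)+\mathrm{Sw}-\sum_uc_u(i)\Big]-O(1).\tag{19}$$

**Step 4: The reduction.** The sequence $(A_u)$ is produced by a valid randomized bandit player. The player simulates the chains, plays $A_u$ at time $u$, observes $c_u(A_u)$, and draws $B_{A_u,u}$. It then knows whether the current decoding round ends, and consults $\mathtt{ALG}$ if so.

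By Lemma C.5, some loss sequence and arm $i$ make the expectation on the right of (19) at least $K^{1/3}N^{2/3}/(100\log_2N)-1$. Some realization of the chains and marks does at least as badly as the average. That realization is the required deterministic instance. ∎

### B.7 Proof of Proposition 5.3

Here $\mu^*=L+\frac12$, $\Delta_2=\frac12$ and $\kappa_2=\log2$. In this proof $L$ is fixed, and error terms may depend on it. Put
$$\alpha_0=\frac1L,\qquad\alpha_1=\frac1{L+1/2},\qquad\alpha_2=\frac1{L+1}.$$
These satisfy $\alpha_0-\alpha_1\le2(\alpha_1-\alpha_2)$.

**Step 1: A hidden change.** Realize the instance with one coin per position, and run the algorithm on its infinite version. Let $T(x)$ count the rounds that start before position $x$. Every conditional mean is at most $\mu^*$, so Azuma's inequality gives $\mathbb E(x\alpha_1-T(x))_+=o(x)$. Let $n(t)$ count the pulls of arm $2$ from positions in $[t,5t)$.

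Now form a second decoder with $N=5t$ and an independent uniform residue $r$ modulo $\Lambda$. It differs only in that arm $2$ yields $\Lambda$ tokens from positions $s\ge t$ with $s\equiv r$. All steps have length $L$ or $L+1$ before truncation, so this decoder is monotone.

A step of length $L$ lowers the residue by one. After position $t$, arm $2$ therefore reaches residue $r$ within $L$ rounds and stays there. It finishes in at most $t\alpha_0+4t\alpha_2+O(1)$ rounds.

**Step 2: Detecting the change.** Couple the two runs through the seed and the coins. Let $\mathcal D$ be the event that the first run pulls arm $2$ from a position in $[t,5t)$ with residue $r$. Then $\mathbb P(\mathcal D)\le\mathbb En(t)/\Lambda$.

Outside $\mathcal D$, the second run takes $T(5t)$ rounds. On $\mathcal D$, it takes at least $T(t)+4t\alpha_2-1$ rounds. Its regret is thus at least
$$t\big[4(1-\mathbb P(\mathcal D))(\alpha_1-\alpha_2)-(\alpha_0-\alpha_1)\big]-o(t).$$
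Sublinear regret forces $\mathbb P(\mathcal D)\ge\frac12-o(1)$, and hence $\mathbb En(t)\ge\Lambda/2-o(1)$.

Summing over $t=5^k$ shows that, on the stationary instance,
$$\mathbb ET_2\ge\Big(\frac\Lambda2-o(1)\Big)\frac{\log N}{\log5}.$$
The claim follows from (1) and $\log2/(2\log5)>0.21$. ∎

## Appendix C: Supporting Lemmas

**Lemma C.1 (Concentration).** *Under Assumption 4.1, mark some pulls of arm $i$, deciding before each pull whether to mark it. Let $G$ be the total length of the first $n$ marked pulls. The probability that $n$ marked pulls occur and $|\sqrt G-\sqrt{n\mu_i}|>\sqrt{\Lambda\ell}$ is at most $2e^{-\ell}$.*

*Proof.* By convexity, for every real $\lambda$, a pull of arm $i$ satisfies
$$\mathbb E[e^{\lambda Y/\Lambda}\mid\text{past}]\le\exp\big(\mu_i(e^\lambda-1)/\Lambda\big).$$
For $x>0$, choose $e^\lambda=\sqrt{x/(n\mu_i)}$. The inequality $\lambda\ge1-e^{-\lambda}$ gives
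$$\lambda x-n\mu_i(e^\lambda-1)\ge(\sqrt x-\sqrt{n\mu_i})^2.$$
Apply Markov's inequality to the associated exponential supermartingale, stopped at the $n$-th marked pull. It bounds the probability of $G\ge x$ when $x>n\mu_i$, and of $G\le x$ when $x<n\mu_i$, by $\exp(-(\sqrt x-\sqrt{n\mu_i})^2/\Lambda)$. Take $\sqrt x=\sqrt{n\mu_i}\pm\sqrt{\Lambda\ell}$. The lower event is empty if this value is not positive. ∎

For a fixed table, let $V_i(s)$ be the number of rounds arm $i$ needs to finish from position $s$, with $V_i(s)=0$ for $s\ge N$.

**Lemma C.2 (Windows).** *The function $V_i$ is nonincreasing. If $X$ consecutive rounds use arm $i$ and all start in $[b,b')$, then $X\le V_i(b)-V_i(b')+1$.*

*Proof.* Extend $\phi_i$ by $\phi_i(N)=N$. Its iterates are nondecreasing, which proves the first claim. The second is trivial for $X=0$. Otherwise, let $s$ and $s'$ be the starting positions of the first and last of the rounds. Then $X-1=V_i(s)-V_i(s')\le V_i(b)-V_i(b')$. ∎

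**Lemma C.3 (Fallback).** *Fix a table and start BlockSpec at position $s$. If $s+n\le N$, then for every arm $i$, the expected number of rounds that start in $[s,s+n)$ is at most $V_i(s)-V_i(s+n)+32K^{1/3}n^{2/3}$.*

*Proof.* If $n\le K$, use $n\le K^{1/3}n^{2/3}$. Otherwise, truncate the blocks at $s+n$. This does not change any choice made before that position.

The loss that each arm would incur on a block lies in $[0,1]$. It is determined by the position at which the block is entered, and hence by earlier choices, so Lemma C.4 applies. By Lemma C.2, the unnormalized losses of arm $i$ in epoch $e$ sum to at most the decrease of $V_i$ over that epoch plus $K4^e$. The expected number of rounds in the epoch therefore exceeds this decrease by at most
$$2^e(4K2^e+1)+K4^e\le6K4^e.$$
The last epoch $E\ge1$ satisfies $K8^{E-1}\le n$. The total excess is at most $8K4^E\le32K^{1/3}n^{2/3}$. ∎

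**Lemma C.4 (Zimmert and Seldin, 2021, Theorem 1).** *Consider a $K$-armed bandit with losses $c_t(i)\in[0,1]$, which may depend on earlier actions. Tsallis-INF with power $1/2$, importance-weighted estimates and learning rate $2/\sqrt t$ satisfies, for every arm $i$ and horizon $T$,*
$$\mathbb E\sum_{t\le T}\big(c_t(I_t)-c_t(i)\big)\le4\sqrt{KT}+1.$$

**Lemma C.5 (Dekel et al., 2014, Theorems 1 and 2).** *Let $K\ge2$ and $T\ge\max\{K,6\}$. For every randomized bandit player, there is a fixed loss sequence $c_t(i)\in[0,1]$ such that*
$$\mathbb E\sum_{t\le T}\big(c_t(A_t)+\mathbf 1\{A_t\ne A_{t-1}\}\big)-\min_i\sum_{t\le T}c_t(i)\ge\frac{K^{1/3}T^{2/3}}{100\log_2T},$$
*where the first action counts as a switch.*
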